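# The Cost of Locality in the Kalman Decomposition for Linear Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the quantum Kalman decomposition of Zhang, Grivopoulos, Petersen and Gough, the uncontrollable or unobservable ("hidden") modes of a linear quantum system can be discarded without changing its transfer function. This paper determines how far this remains true when the couplings must have limited range. We consider bounded-range systems on a periodic lattice of $L^d$ sites, with a bounded number of modes per site. We assume that the classical Kalman transformation and its inverse have bounded range. Every such system has, for $1\le\ell\le L$, a quantum realization of range $O(\ell)$ with $O(L^d/\ell^2)$ hidden modes, and with none if $d=1$. For each $d\ge2$, we construct a network in this class for which the order is optimal: every realization of range $\ell\le L/16$ has at least a constant times $L^d/\ell^2$ hidden modes. This lower bound assumes neither translation invariance nor bounded coefficients. When the coupling matrix has bounded norm, it extends to realizations that are only approximate at high frequency and have weak long-range couplings.

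## I. Introduction

Linear quantum systems describe networks of optical, microwave and mechanical oscillators driven by boson fields. In a large array, two resources are scarce. One is the number of oscillators. The other is the distance over which an oscillator can be coupled to a field or to another oscillator.

The first resource is governed by controllability and observability. Yamamoto related these notions to decoherence-free (DF) modes [1], and Gough and Zhang proved that they are equivalent for linear quantum systems [2]. Zhang, Grivopoulos, Petersen and Gough then obtained the quantum Kalman decomposition [3], [4]. Its controllable/observable ($co$) part is itself a linear quantum system. The other modes are DF modes, or quantum nondemolition (QND) variables paired with their conjugates. We call these modes *hidden*. Since they can all be discarded, a quantum realization needs no more state variables than a classical one. The decomposition has since been refined and applied to measurement design [5], [6].

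These results do not account for the second resource. Network constraints can obstruct minimal realization even for classical systems [7]; see also the network-respecting decomposition in [8]. To isolate the quantum difficulty, we assume that the *classical* Kalman decomposition is local. The classical $co$ coordinates need not obey canonical commutation relations, however, and it is unclear whether they can be recombined locally into oscillators. The purpose of this paper is to find how many hidden modes must be kept for this reason.

For systems of bounded range and density on $\mathbb Z_L^d$ that satisfy this assumption, the answer has three parts.

1. With couplings of range $O(\ell)$, all but $O(L^d/\ell^2)$ hidden modes can be removed. If $d=1$, all of them can be removed (Theorem 3.1).
2. For every $d\ge2$, an explicit network of range one needs this many hidden modes, up to a constant factor, for all $\ell\le L/16$ (Theorem 4.1). Its classical Kalman transformation has range one, while every symplectic Kalman transformation has range of order $L$ (Corollary 4.1).
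3. If the coupling matrix of the realization has bounded norm, the lower bound survives a fixed error in the first Markov parameter. It becomes a trade-off between extra modes and the weight of long-range couplings (Theorem 5.1).

The closest earlier work lies outside systems theory. Our network is built from the lattice Chern–Simons form of Eliezer and Semenoff [9]. Its finite-field analogues occur in work of Haah, Fidkowski and Hastings on quantum cellular automata and invertible subalgebras [10], [11]. Freedman and Hastings proved that the corresponding qudit algebras are trivial in one dimension [12]. In band theory, a Chern number obstructs well-localized Wannier bases [13], [14], also without periodicity [15], [16], and redundant frames restore exponential localization [17]. We do not claim the existence of such topological obstructions as new. Our contribution is the matching upper and lower bounds on the *number* of redundant oscillators at a given range, which to our knowledge have not appeared before.

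Section II describes the model. Section III proves the upper bound, and Section IV constructs the network and proves the lower bound. Approximate realizations are treated in Section V, and Section VI contains concluding remarks.

### Notation

1. $\imath=\sqrt{-1}$ and $\mathbb J=\bigl[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\bigr]$, with size given by the context. For a real matrix $C$, $C^\sharp=-\mathbb JC^\top\mathbb J$. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$.
2. $M_{PQ}$ is the submatrix with row set $P$ and column set $Q$, and $M_{\bullet Q}$ keeps all rows. We write $M_{PP}^{-1}$ for $(M_{PP})^{-1}$.
3. A *site* is a point of $\mathbb Z_L^d$. The distance between two sites is the largest cyclic distance between their coordinates.
4. Suppose that the rows and columns of a matrix are assigned to sites. The matrix has *range* $r$ if its entries vanish between sites more than $r$ apart. Ranges are positive integers, and they add under multiplication.

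## II. Linear quantum systems on a lattice

In the real quadrature representation [3, Sec. II], a system with $n$ modes and $m$ fields is

$$\dot{\boldsymbol x}=A\boldsymbol x+B\boldsymbol u,\qquad \boldsymbol y=C\boldsymbol x+\boldsymbol u,$$

where $\boldsymbol x=[\boldsymbol q^\top\ \boldsymbol p^\top]^\top$, $[\boldsymbol x,\boldsymbol x^\top]=\imath\mathbb J$, and

$$A=\mathbb J\bigl(H+\tfrac12C^\top\mathbb JC\bigr),\qquad B=-C^\sharp=\mathbb JC^\top\mathbb J. \tag{1}$$

The Hamiltonian matrix $H$ is real symmetric, and the coupling matrix $C$ is real. The transfer function is $\Xi(s)=I+C(sI-A)^{-1}B$.

Let $\mathcal R$ and $\mathcal N$ be the controllable and unobservable subspaces. Since $A=\mathbb JH+\frac12BC$, both can be computed with $\mathbb JH$ in place of $A$. This gives the known duality [2]–[4]

$$\mathcal N=\{x:\ x^\top\mathbb Jx'=0\ \text{ for all }x'\in\mathcal R\}. \tag{2}$$

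By [4, Theorem 1], a real symplectic transformation splits the system into $n_1$ modes of type $co$, $n_2$ DF modes, and $n_3$ pairs formed by a QND variable and its conjugate. The McMillan degree of $\Xi$ is $2n_1$. We allow all symplectic transformations, whether orthogonal or not.

**Definition 2.1.** A *lattice system* is a system (1) in which each mode and each field is assigned to a site, shared by its two quadratures. It has range $r$ if $H$ and $C$ do. A *realization* of it is a lattice system with the same fields at the same sites and the same transfer function. The number of *hidden modes* of a realization with $n'$ modes is $h=n'-n_1$.

Thus $h$ is the value of $n_2+n_3$ for the realization. A realization may place any number of modes at any site.

**Definition 2.2.** A lattice system has an *$(r,\nu)$-local classical Kalman decomposition* if there are coordinates $T\boldsymbol x$, each assigned to a site, with the following properties.

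- The real matrices $T$ and $T^{-1}$ have range $r$.
- $T^{-1}=[V_{c\bar o}\ V_{co}\ V_{\bar c\bar o}\ V_{\bar co}]$, where $\operatorname{Im}[V_{c\bar o}\ V_{co}]=\mathcal R$ and $\operatorname{Im}[V_{c\bar o}\ V_{\bar c\bar o}]=\mathcal N$.
- Each site carries at most $\nu$ of the $co$ coordinates.

The matrix $T$ need not be symplectic, and no translation invariance is assumed.

## III. Local removal of hidden modes

Three lemmas lead to the upper bound. The first reduces the problem to a matrix factorization.

**Lemma 3.1.** In Definition 2.2, let $V=V_{co}$ and let $U$ consist of the $co$ rows of $T$. Then $\Theta=U\mathbb JU^\top$ is invertible, with inverse $\Gamma=-V^\top\mathbb JV$. If a real matrix $E$ satisfies

$$E\mathbb JE^\top=\Theta, \tag{3}$$

then the system with $H'=E^\top V^\top HVE$ and $C'=CVE$ has transfer function $\Xi$.

*Proof:* If $x\in\mathcal R$, then $x-VUx\in\mathcal N$. By (2),

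$$-V^\top\mathbb Jx=\Gamma Ux,\qquad x\in\mathcal R. \tag{4}$$

Since $U$ vanishes on $\mathcal N$, (2) also shows that the columns of $\mathbb JU^\top$ lie in $\mathcal R$. Substituting them into (4) gives $I=\Gamma\Theta$.

The classical $co$ subsystem is $(A_{co},B_{co},C_{co})=(UAV,UB,CV)$. Applying (4) to the columns of $AV$ and $B$ gives

$$A_{co}=\Theta\bigl(V^\top HV+\tfrac12C_{co}^\top\mathbb JC_{co}\bigr),\qquad B_{co}=\Theta C_{co}^\top\mathbb J .$$

By (1) and (3), the new system satisfies $EA'=A_{co}E$, $EB'=B_{co}$ and $C'=C_{co}E$. It therefore has the same Markov parameters as the $co$ subsystem. ∎

Next we record two standard facts.

**Lemma 3.2.** Let $\Theta$ be a real skew-symmetric matrix.

(i) If the rows indexed by $P$ form a basis of its row space, then $\Theta_{PP}$ is invertible.

(ii) Suppose that $\Gamma=\Theta^{-1}$ exists and that $\Gamma_{SS}$ is invertible. Let $Q$ be the complement of $S$. Then $\Theta_{QQ}$ is invertible, and

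$$\begin{aligned}\Theta_{QQ}^{-1}&=\Gamma_{QQ}-\Gamma_{QS}\Gamma_{SS}^{-1}\Gamma_{SQ},\\ \Theta&=I_{\bullet S}\Gamma_{SS}^{-1}(I_{\bullet S})^\top-\Theta_{\bullet Q}\Theta_{QQ}^{-1}(\Theta_{\bullet Q})^\top .\end{aligned}$$

*Proof:* In (i), skew-symmetry shows that the columns indexed by $P$ span the column space. Hence $\Theta_{PP}$ has the same rank as the set of rows indexed by $P$, namely $|P|$. Item (ii) follows from the Schur complement formulas for the diagonal blocks of an inverse. ∎

The next lemma uses a two-stage elimination in the spirit of nested dissection [18]. Separating walls are eliminated using $\Theta^{-1}$, and the cells between them using $\Theta$. The remaining cost is controlled by a set of codimension two.

**Lemma 3.3.** Let $\Theta$ be an invertible real skew-symmetric matrix of order $2n_1$, with at most $\nu$ indices per site. Suppose that $\Theta$ and $\Gamma=\Theta^{-1}$ have range $\rho$, and let $5\rho<\ell\le L$. Then (3) has a solution $E\in\mathbb R^{2n_1\times2n'}$ of range $5\ell$, with conjugate columns assigned to the same site, such that

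$$n'\le n_1+\nu\binom d2(8\rho+1)^2\frac{L^d}{\ell^2}.$$

*Proof: Step 1 (partition).* Cut each coordinate circle at $0,\ell,\dots,(\lfloor L/\ell\rfloor-1)\ell$. The resulting arcs have lengths in $[\ell,2\ell)$. For an index at site $v$, let $\delta_j$ be the distance from $v_j$ to the nearest cut. Partition the indices as follows.

- The *junction set* $Z$ contains the indices with $\delta_j\le4\rho$ for at least two values of $j$.
- A *wall* is specified by a direction $j$, a cut in that direction, and an arc in each other direction. It contains the indices with $v_j$ within $\rho$ of the cut, and with every other $v_k$ in its arc and $\delta_k>4\rho$.
- A *cell* is specified by an arc in each direction. It contains the indices outside $Z$ that lie in these arcs and have all $\delta_j>\rho$.

Counting gives

$$|Z|\le\nu\binom d2(8\rho+1)^2\frac{L^d}{\ell^2}. \tag{5}$$

For a wall $W$, define $W^+$ in the same way, with $2\rho$ and $3\rho$ in place of $\rho$ and $4\rho$. Then $W^+$ contains every index within distance $\rho$ of $W$. Distinct sets $W^+$ are more than $\rho$ apart, and so are distinct cells. Each $W^+$ and each cell has diameter at most $2\ell$.

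*Step 2 (walls).* The rows of $\Gamma$ indexed by $W$ are independent and supported in $W^+$. Extend them to a row basis of $\Gamma_{W^+W^+}$. Let $S$ be the union of the resulting index sets over all walls. The matrix $\Gamma_{SS}$ is block diagonal, with one block per wall, and is invertible by Lemma 3.2(i). Hence its inverse has range $2\ell$.

Let $Q$ be the complement of $S$. By Lemma 3.2(ii), $\Psi=\Theta_{QQ}^{-1}$ exists and has range $2\ell+2\rho$.

*Step 3 (cells).* The set $Q_0=Q\setminus Z$ lies in the cells, so $\Theta_{Q_0Q_0}$ is block diagonal. It is obtained from the invertible matrix $\Theta_{QQ}$ by deleting at most $|Z|$ rows and $|Z|$ columns. Its rank is therefore at least $|Q|-2|Z|$.

Let $P\subset Q_0$ index a row basis of $\Theta_{Q_0Q_0}$, and put $K=Q\setminus P$. Then $|K|\le2|Z|$, and $\Theta_{PP}$ is invertible and block diagonal. Apply Lemma 3.2(ii) to $\Psi$, whose inverse is $\Theta_{QQ}$, with $P$ in the role of $S$. It shows that

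$$\Phi=\Psi_{KK}^{-1}=\Theta_{KK}-\Theta_{KP}\Theta_{PP}^{-1}\Theta_{PK}$$

has range $2\ell+2\rho$. With $F=\Theta_{\bullet Q}\Psi_{\bullet K}$, the two applications of the lemma give

$$\Theta=I_{\bullet S}\Gamma_{SS}^{-1}(I_{\bullet S})^\top-\Theta_{\bullet P}\Theta_{PP}^{-1}(\Theta_{\bullet P})^\top+F\Phi F^\top. \tag{6}$$

*Step 4 (modes).* Each block of $\Gamma_{SS}^{-1}$ or $-\Theta_{PP}^{-1}$ is invertible and skew-symmetric, so it equals $D\mathbb JD^\top$ for a square matrix $D$. Place the corresponding modes at any site of that block. This factors the first two terms of (6) using $(|S|+|P|)/2$ modes.

For the last term, place one mode at the site of each index of $K$, and use

$$\Phi=[\tfrac12\Phi\ \ I]\,\mathbb J\,[\tfrac12\Phi\ \ I]^\top .$$

All factors have range $4\ell+5\rho\le5\ell$. Collecting their columns gives $E$, with $n'=n_1+|K|/2\le n_1+|Z|$. Now apply (5). ∎

**Theorem 3.1.** Suppose that a lattice system of range $r$ has an $(r,\nu)$-local classical Kalman decomposition. For each integer $\ell$ with $10r<\ell\le L$, it has a realization of range $11\ell$ with

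$$h\le\nu\binom d2(16r+1)^2\frac{L^d}{\ell^2}.$$

In particular, the realization is minimal if $d=1$.

*Proof:* The matrices $\Theta$ and $\Gamma$ of Lemma 3.1 have range $2r$. Apply Lemma 3.3 with $\rho=2r$. The resulting $H'$ and $C'$ have range $10\ell+3r\le11\ell$. ∎

**Remark 3.1.** The construction is exact and uses only elimination on blocks of diameter at most $2\ell$. We make no claim about the size of the resulting coefficients.

## IV. Hidden modes that cannot be removed

From now on, $d\ge2$. We first describe the network, and then show that it attains the order in Theorem 3.1.

### A. The network

Let $X$ and $Y$ be the shifts $(Xf)(v)=f(v+e_1)$ and $(Yf)(v)=f(v+e_2)$ on functions on $\mathbb Z_L^d$. Put

$$\beta=(X-I)+Y^{-1}(I+X),$$

so that $\beta^\top=(X^{-1}-I)+Y(I+X^{-1})$. In the rest of the paper,

$$\Theta=\frac12\begin{bmatrix}Y^{-1}-Y&\beta\\-\beta^\top&X-X^{-1}\end{bmatrix},\qquad \Gamma=\frac12\begin{bmatrix}X-X^{-1}&-\beta\\\beta^\top&Y^{-1}-Y\end{bmatrix}. \tag{7}$$

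Both matrices are skew-symmetric and have range one. Expansion gives

$$\beta\beta^\top=4I+(X-X^{-1})(Y-Y^{-1}), \tag{8}$$

and hence $\Gamma=\Theta^{-1}$. Up to conventions, $\Theta$ is the form of [9] on each two-dimensional layer.

**Example 4.1.** The network $G_L$ has two modes and two fields at each site, with

$$H=0,\qquad C=\Pi:=\frac12\begin{bmatrix}I&\Gamma\\\Theta&I\end{bmatrix}.$$

Since $\Pi^\sharp=\Pi=\Pi^2$, we have $A=-\Pi/2$, $B=-\Pi$ and

$$\Xi(s)=I-\frac{\Pi}{s+1/2}.$$

Introduce $\boldsymbol z=(\boldsymbol p+\Theta\boldsymbol q)/\sqrt2$ and $\tilde{\boldsymbol z}=(\boldsymbol p-\Theta\boldsymbol q)/\sqrt2$. The inverse transformation is $\boldsymbol q=\Gamma(\boldsymbol z-\tilde{\boldsymbol z})/\sqrt2$, $\boldsymbol p=(\boldsymbol z+\tilde{\boldsymbol z})/\sqrt2$. In these coordinates,

$$\dot{\boldsymbol z}=-\tfrac12\boldsymbol z-\tfrac1{\sqrt2}[\Theta\ \ I]\boldsymbol u,\qquad \dot{\tilde{\boldsymbol z}}=0,\qquad \boldsymbol y=\tfrac1{\sqrt2}\begin{bmatrix}\Gamma\\I\end{bmatrix}\boldsymbol z+\boldsymbol u .$$

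The input and output matrices of $\boldsymbol z$ have full rank. Thus $G_L$ has a $(1,2)$-local classical Kalman decomposition, with $n_1=n_2=L^d$ and $n_3=0$.

**Lemma 4.1.** Consider a lattice system with the same fields as $G_L$, coupling matrix $C'$ and transfer function $\Xi'$. Let $E$ be $\sqrt2$ times the lower half of $C'$. Then

$$\|E\mathbb JE^\top-\Theta\|\le2\lim_{s\to\infty}|s|\,\|\Xi'(s)-\Xi(s)\|.$$

In particular, every realization of $G_L$ satisfies $E\mathbb JE^\top=\Theta$ and $\dim\operatorname{Ker}E=2h$.

*Proof:* The limit equals $\|C'B'+\Pi\|$, which by (1) is $\|C'\mathbb JC'^\top-\Pi\mathbb J\|$. The lower right block of $\Pi\mathbb J$ is $\Theta/2$, and the inequality follows. If $E\mathbb JE^\top=\Theta$, then $E$ has rank $2L^d=2n_1$. ∎

### B. The lower bound

We shall find vectors of $\operatorname{Ker}E$ in every window of side $16\ell$. Along a straight edge, $\Theta$ has solutions that carry a conserved current in one direction only. The next lemma forces a return current, and we show that this requires hidden modes. The lemma is a finite-dimensional form of the doubling principle of Nielsen and Ninomiya [19]. Boundary arguments of this kind are also used in [10].

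**Lemma 4.2.** Let $M$ be real and skew-symmetric. Let $\mathcal W=\mathcal W_-\oplus\mathcal W_0\oplus\mathcal W_+$ be a space of vectors $a=a_-+a_0+a_+$ such that $a_-^\top Ma_+=0$ for all $a_\pm\in\mathcal W_\pm$. On

$$\mathcal S=\{a\in\mathcal W:\ b^\top Ma=0\text{ for all }b\in\mathcal W_0\},$$

the quadratic form $\phi(a)=a_-^\top Ma$ has equally many positive and negative squares.

*Proof:* Consider $\psi(a,b)=\phi(a)+b^\top Ma$ on $\mathcal W\times\mathcal W_0$. Choose coordinates $a=(a',a'')$ and $b=(b',b'')$ in which $b^\top Ma=b'^\top a'$. Then $\mathcal S=\{a'=0\}$, and for some linear map $\Lambda$,

$$\psi=\phi(0,a'')+a'^\top(b'+\Lambda a).$$

Using $b'+\Lambda a$ as a coordinate, we see that $\psi$ and $\phi|_{\mathcal S}$ have the same signature.

On the other hand, with $\tilde b=a_0-b$, skew-symmetry gives

$$\psi=(a_-+b)^\top M\tilde b+b^\top Ma_+ .$$

Reversing the signs of $a_-$ and $b$, with $\tilde b$ and $a_+$ fixed, changes $\psi$ into $-\psi$. Its signature is therefore zero. ∎

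A *window* is a translate of $\{v:-8\ell<v_1,v_2\le8\ell\}$. Its other $d-2$ coordinates are unrestricted.

**Lemma 4.3.** Suppose that $E\mathbb JE^\top=\Theta$, that $E$ has range $\ell\le L/16$, and that conjugate columns of $E$ share a site. Then every window supports $L^{d-2}$ independent vectors of $\operatorname{Ker}E$.

*Proof:* Choose the origin so that the window is the one displayed above. All vectors below are supported in it, so no identification across the torus occurs.

Call $i=v_1$ the abscissa and $j=v_2$ the height of a site. A vector on which $\Theta$ acts has components $a_1(i,j),a_2(i,j)\in\mathbb R^{k}$, where $k=L^{d-2}$. Write $a=a^L+a^R$ for its restrictions to $i\le0$ and $i\ge1$.

*Step 1 (the current).* Put $w=2\ell+1$. Let $\mathcal W$ consist of the vectors supported in

$$|i|\le w+1,\qquad -w\le j\le0 .$$

Its parts $\mathcal W_-$, $\mathcal W_0$ and $\mathcal W_+$ are given by $i=-w-1$, $|i|\le w$ and $i=w+1$.

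Let $\chi$ be the coordinate projection onto the modes at heights $-\ell-1\le j\le\ell$. It commutes with $\mathbb J$. The matrix

$$M=E\chi\mathbb JE^\top$$

is skew-symmetric and has range $2\ell$, so Lemma 4.2 applies to it.

For $a\in\mathcal W$, the vector $(I-\chi)E^\top a$ is supported at heights at most $-\ell-2$. Consequently,

$$Ma=\Theta a\ \text{ at heights }j\ge-1,\qquad Ma=0\ \text{ at heights }j<-w. \tag{9}$$

For $a\in\mathcal S$, we have $a^L-a_-\in\mathcal W_0$. Therefore

$$\phi(a)=(a^L)^\top Ma=(a^L)^\top Ma^R. \tag{10}$$

*Step 2 (positive and negative currents).* For $c\in\mathbb R^k$, take $a_2(i,0)=c$ for $|i|\le w+1$, with all other components zero. On vectors supported at height zero, $M$ agrees with $\Theta$. By (7), $\Theta a$ vanishes when $|i|\le w$ and $j\le0$. Thus $a\in\mathcal S$, and (10) gives $\phi(a)=\|c\|^2/2$.

By Lemma 4.2, there is a $k$-dimensional subspace $\mathcal S_-\subset\mathcal S$ on which $\phi$ is negative definite.

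*Step 3 (the upper edge).* Let $a\in\mathcal S$ be arbitrary, and put $f=Ma$. By (7), (9) and the definition of $\mathcal S$, the only components of $f$ that can be nonzero in the strip $|i|\le w$ are $c_i=f_1(i,1)$. In the strip $|i|\le2\ell$, the only components of $\Gamma f$ that can be nonzero are then

$$\begin{aligned}(\Gamma f)_1(i,1)&=\tfrac12(c_{i+1}-c_{i-1}),\\ (\Gamma f)_2(i,1)&=\tfrac12(c_{i-1}-c_i),\\ (\Gamma f)_2(i,0)&=\tfrac12(c_{i-1}+c_i).\end{aligned}$$

By (9), $\Gamma f=a$ at heights $j\ge0$. Since $a$ vanishes at height one, all $c_i$ equal a single vector $c$. Thus, for $|i|\le2\ell$,

$$a_1(i,0)=0,\qquad a_2(i,0)=(\Gamma f)_2(i,0)=c, \tag{11}$$

and all other components of $\Gamma f$ in this strip vanish.

The vector $g=Ma^L-f^L=f^R-Ma^R$ is supported in $1-2\ell\le i\le2\ell$. For these $i$, (7), (9) and (11) give

$$g_2(i,0)=(\Theta a^L)_2(i,0)=\begin{cases}-c/2,&i=0,1,\\0,&\text{otherwise.}\end{cases}$$

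Hence $g^\top\Gamma f=-\|c\|^2$. Also $(f^L)^\top\Gamma f^R=\|c\|^2/2$, since only the abscissas $0$ and $1$ contribute. Using the skew-symmetry of $\Gamma$ twice, we obtain

$$(Ma^L)^\top\Gamma Ma^R=(Ma^L)^\top\Gamma f=(f^L)^\top\Gamma f^R+g^\top\Gamma f=-\tfrac12\|c\|^2. \tag{12}$$

*Step 4 (hidden vectors).* For $a\in\mathcal S$, define

$$\xi(a)=\mathbb J\bigl(\chi E^\top a^R-E^\top\Gamma Ma^R\bigr).$$

Then $E\xi(a)=Ma^R-\Theta\Gamma Ma^R=0$. The vector $\xi(a)$ is supported in $-3\ell\le i\le5\ell+3$, $|j|\le3\ell+2$, which lies in the window. By (10) and (12),

$$(a^L)^\top E\chi\,\xi(a)=\phi(a)+(Ma^L)^\top\Gamma Ma^R\le\phi(a).$$

Thus $\xi(a)\ne0$ for every nonzero $a\in\mathcal S_-$, and $\xi(\mathcal S_-)$ has dimension $k$. ∎

**Theorem 4.1.** Let $d\ge2$. Every realization of $G_L$ whose coupling matrix has range $\ell$ satisfies

$$h\ge\frac12L^{d-2}\Bigl\lfloor\frac L{16\ell}\Bigr\rfloor^2 .$$

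Its Hamiltonian may be arbitrary, and its coefficients may be of any size.

*Proof:* There is nothing to prove if $\ell>L/16$. Otherwise, the torus contains $\lfloor L/(16\ell)\rfloor^2$ disjoint windows. Apply Lemma 4.3 to each of them, with $E$ as in Lemma 4.1, and use $\dim\operatorname{Ker}E=2h$. ∎

**Corollary 4.1.** Let $d\ge2$.

(i) For $1\le\ell\le L/16$, the least number $h_{\min}(\ell)$ of hidden modes in a realization of $G_L$ of range $\ell$ satisfies

$$\frac{L^d}{2048\,\ell^2}\le h_{\min}(\ell)\le K_d\frac{L^d}{\ell^2},$$

where $K_d$ depends only on $d$.

(ii) Suppose that a symplectic transformation of range $\ell$ puts $G_L$ into quantum Kalman form, with the new modes assigned to sites in any way. Then $\ell>L/16-1$.

*Proof:* The lower bound in (i) follows from Theorem 4.1, since $\lfloor t\rfloor\ge t/2$ for $t\ge1$. For the upper bound, use $G_L$ itself if $\ell\le120$. Otherwise use Theorem 3.1 with $\lfloor\ell/11\rfloor$ in place of $\ell$.

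In (ii), the inverse transformation is the $\sharp$-adjoint, so it also has range $\ell$. The $co$ subsystem is then a realization with $h=0$ whose coupling matrix has range $\ell+1$. Theorem 4.1 gives $16(\ell+1)>L$. ∎

**Remark 4.1.** Theorem 4.1 counts DF modes and QND pairs together. These modes add nothing to the McMillan degree, yet a positive density of them is needed to build $\Xi$ at any fixed range as $L\to\infty$. By Example 4.1, a classical implementation of range one needs no redundant states.

## V. Approximate realizations and long-range couplings

The argument of Section IV uses exact zeros. We now show that the same scaling holds without them, provided that the coupling matrix has bounded norm. All constants implicit in $O(\cdot)$ in this section are absolute.

Let $\hat\Theta(k)$ and $\hat\beta(k)$ be obtained by substituting $X=e^{\imath k_1}$ and $Y=e^{\imath k_2}$. Let $\sigma$ be the vector of Pauli matrices.

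**Lemma 5.1.** The Hermitian matrix $\imath\hat\Theta(k)$ has one positive and one negative eigenvalue, with absolute values in $[\sqrt2-1,\sqrt2+1]$. Its positive spectral projection is $\hat P=\frac12(I+\mathbf n\cdot\sigma)$, where $\mathbf n$ is a real-analytic map of degree $\pm1$ from the two-torus to the unit sphere.

*Proof:* We have

$$\imath\hat\Theta(k)=\begin{bmatrix}\sin k_2&\imath\hat\beta/2\\-\imath\hat\beta^*/2&-\sin k_1\end{bmatrix},\qquad|\hat\beta|^2=4-4\sin k_1\sin k_2,$$

where the second identity is (8). The determinant is $-1$ and the trace lies in $[-2,2]$. This gives the eigenvalue bounds and the analyticity.

The vector $\mathbf n(k)$ is the north pole exactly when $\hat\beta=0$ and $\sin k_1+\sin k_2>0$, that is, at $k=(\pi/2,\pi/2)$. There $\partial_1\hat\beta=-1+\imath$ and $\partial_2\hat\beta=-1-\imath$ are independent over $\mathbb R$. The north pole thus has exactly one preimage, and it is regular. ∎

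We next tensor all matrices with $I_2$ and restrict them to a slowly varying line in the new factor $\mathbb C^2$. The resulting eigenvalue count is a lattice form of the Středa formula [20]. We include a proof.

**Lemma 5.2.** There is $\lambda_0>0$ with the following property. Let $t\ge1$ be an integer with $\lambda=t/L\le\lambda_0$. Let $p$ act on the new factor at site $v$ by the rank-one projection

$$p_v=I-\hat P(2\pi\lambda v_1,2\pi\lambda v_2).$$

Then $\operatorname{Im}p$ has a subspace $\mathcal U$ of dimension at least $L^d+\frac12t^2L^{d-2}$ on which $x^\dagger\imath\Theta x\ge\frac13\|x\|^2$.

*Proof:* The layers decouple, so assume $d=2$. Write $\hat P(k)=\sum_{\alpha\in\mathbb Z^2}P_\alpha e^{\imath k\cdot\alpha}$. The coefficients decay exponentially, and the positive spectral projection of $\imath\Theta$ is $P=\sum_\alpha P_\alpha X^{\alpha_1}Y^{\alpha_2}$.

Since $\|p_{v+\alpha}-p_v\|=O(\lambda\|\alpha\|)$, we have $\|[p,P]\|=O(\lambda)$. Hence $\Upsilon=pPp$ satisfies

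$$\|\Upsilon-\Upsilon^2\|=\|pP(I-p)Pp\|=O(\lambda^2).$$

Its eigenvalues are within $O(\lambda^2)$ of $0$ or $1$. Let $\mathcal U$ be the spectral subspace for those near $1$. A unit vector $x\in\mathcal U$ has $\|Px\|^2=1-O(\lambda^2)$. By Lemma 5.1, $x^\dagger\imath\Theta x\ge1/3$ if $\lambda_0$ is small. Moreover,

$$\dim\mathcal U=\operatorname{Tr}(3\Upsilon^2-2\Upsilon^3)+O(\lambda^4L^2). \tag{13}$$

Put $\mathbf m(v)=-\mathbf n(2\pi\lambda v)$, so that $p_v=\frac12(I+\mathbf m_v\cdot\sigma)$. Then

$$\begin{aligned}2\operatorname{tr}(p_up_v)&=1+\mathbf m_u\cdot\mathbf m_v,\\ 4\operatorname{tr}(p_up_vp_w)&=1+\mathbf m_u\cdot\mathbf m_v+\mathbf m_v\cdot\mathbf m_w+\mathbf m_w\cdot\mathbf m_u+\imath\det[\mathbf m_u,\mathbf m_v,\mathbf m_w].\end{aligned}$$

Use these identities together with $P^2=P$ and $\operatorname{Tr}P=L^2$, the latter computed before tensoring. The scalar products cancel, leaving

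$$\operatorname{Tr}(3\Upsilon^2-2\Upsilon^3)=L^2-\tfrac\imath2\Delta, \tag{14}$$

where

$$\Delta=\sum_{u\in\mathbb Z_L^2}\ \sum_{\alpha+\alpha'+\alpha''\in L\mathbb Z^2}\operatorname{tr}(P_\alpha P_{\alpha'}P_{\alpha''})\det[\mathbf m_u,\mathbf m_{u+\alpha},\mathbf m_{u+\alpha+\alpha'}].$$

By exponential decay, the terms with $\alpha+\alpha'+\alpha''\ne0$ contribute $O(L^{-1})$. This is $O(\lambda^3L^2)$, because $\lambda\ge1/L$. By Taylor's formula, each determinant equals

$$(\alpha_1\alpha_2'-\alpha_2\alpha_1')\det[\mathbf m,\partial_1\mathbf m,\partial_2\mathbf m](u)+O\bigl(\lambda^3(\|\alpha\|+\|\alpha'\|)^3\bigr).$$

The leading term of $\Delta$ is thus a product of two sums. Comparison with an integral gives

$$\sum_u\det[\mathbf m,\partial_1\mathbf m,\partial_2\mathbf m](u)=-4\pi t^2\deg\mathbf n+O(\lambda^3L^2).$$

Since $\operatorname{tr}([\partial_1\hat P,\partial_2\hat P]\hat P)=\frac\imath2\det[\mathbf n,\partial_1\mathbf n,\partial_2\mathbf n]$, the other sum is

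$$\sum_{\alpha+\alpha'+\alpha''=0}(\alpha_1\alpha_2'-\alpha_2\alpha_1')\operatorname{tr}(P_\alpha P_{\alpha'}P_{\alpha''})=-\int\operatorname{tr}([\partial_1\hat P,\partial_2\hat P]\hat P)\frac{dk}{4\pi^2}=-\frac{\imath\deg\mathbf n}{2\pi}.$$

Therefore $\Delta=2\imath t^2+O(\lambda^3L^2)$. By (13) and (14), $\dim\mathcal U=L^2+t^2(1+O(\lambda))$. Decreasing $\lambda_0$ completes the proof. ∎

**Theorem 5.1.** There is an absolute constant $\gamma>0$ with the following property. Let $d\ge2$, and consider a lattice system with $n'$ modes and the same fields as $G_L$. Suppose that, for some $\mu\ge1$,

$$\|C'\|\le\mu,\qquad\lim_{s\to\infty}|s|\,\|\Xi'(s)-\Xi(s)\|\le\frac1{24}.$$

Let $\tau(\ell)$ be the sum of the squares of the entries of $C'$ between sites more than $\ell$ apart. Then, for every integer $\ell\ge1$,

$$(n'-L^d)+32\,\tau(\ell)\ge\frac12L^{d-2}\Bigl\lfloor\frac{\gamma L}{\mu\ell}\Bigr\rfloor^2. \tag{15}$$

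*Proof:* By Lemma 4.1, $\|E\mathbb JE^\top-\Theta\|\le1/12$. By Lemma 5.1, $E\mathbb JE^\top$ is then invertible, so $n'\ge L^d$. We may therefore assume that $t=\lfloor\gamma L/(\mu\ell)\rfloor\ge1$. Take $\gamma\le\min(1,\lambda_0)$, and let $p$ and $\mathcal U$ be as in Lemma 5.2. Then

$$(E^\top x)^\dagger\,\imath\mathbb J\,(E^\top x)\ge\tfrac14\|x\|^2,\qquad x\in\mathcal U. \tag{16}$$

Let $p'$ act by the same projections $p_v$ on the mode space $\mathbb C^{2n'}\otimes\mathbb C^2$. It commutes with $\mathbb J$, so the left side of (16) is the sum of contributions from $p'E^\top x$ and $(I-p')E^\top x$.

On $\operatorname{Im}p'$, the matrix $\imath\mathbb J$ has exactly $n'$ positive eigenvalues. Hence the first contribution is nonpositive on a subspace $\mathcal U_0\subset\mathcal U$ of codimension at most $n'$. It follows that

$$\|(I-p')E^\top x\|\ge\tfrac12\|x\|,\qquad x\in\mathcal U_0. \tag{17}$$

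Divide the first two coordinate circles into arcs with lengths in $[\ell,2\ell)$. This divides the lattice into boxes. Write $E=E_0+E_1$, where $E_0$ keeps the blocks between boxes that are equal or adjacent, including diagonally. The entries of $E_1$ join sites more than $\ell$ apart, so $\|E_1\|_F^2\le2\tau(\ell)$.

Let $D$ be a block of $E_0^\top$, and let $p_0$ be the value of $p_v$ at one site of its two boxes. Since $D$ acts trivially on the new factor, $(I-p_0)Dp_0=0$. On these boxes, therefore,

$$(I-p')Dp=(p_0-p')Dp+(I-p_0)D(p-p_0),$$

which has norm $O(\lambda\ell\mu)$. The matrix $E_0$ is a sum of at most nine matrices, each with at most one nonzero block in every block row and block column. Hence

$$\|(I-p')E_0^\top p\|=O(\lambda\ell\mu)=O(\gamma).$$

Choose $\gamma$ so that this norm is at most $1/4$. By (17), $\|E_1^\top x\|\ge\|x\|/4$ on $\mathcal U_0$. Since every $p_v$ has rank one,

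$$\tfrac1{16}\dim\mathcal U_0\le\|(E_1^\top\otimes I_2)p\|_F^2=\|E_1\|_F^2\le2\tau(\ell).$$

Finally, $\dim\mathcal U_0\ge L^d+\frac12t^2L^{d-2}-n'$, which gives (15). ∎

**Remark 5.1.** For $\tau(\ell)=0$ and fixed $\mu$, (15) shows that approximation does not reduce the order of the number of extra modes when $\ell\le\gamma L/\mu$. For $n'=L^d$, it rules out couplings that decay exponentially, uniformly in $L$. This second case is the counterpart of the slow decay of Wannier functions in [13]–[15].

**Remark 5.2.** Passive systems behave differently. Consider a passive system of range $r$ in the annihilation operator representation. Suppose that its controllable subspace has a complex basis matrix $V$ of range $r$, with $\|V\|=1$ and condition number $\kappa$. By [3, Theorem 3.1], restriction to the orthonormal basis

$$V(V^\dagger V)^{-1/2}=V\sum_{j\ge0}\binom{2j}{j}4^{-j}(I-V^\dagger V)^j$$

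gives a minimal realization. The $j$th term has range $(2j+1)r$ and norm at most $(1-\kappa^{-2})^j$. The couplings of this realization therefore decay exponentially, at a rate depending only on $r$ and $\kappa$.

## VI. Conclusion

We have studied how many hidden modes of a linear quantum system can be removed when the couplings have limited range. For lattice systems of bounded range and density with a local classical Kalman decomposition, all of them can be removed in one dimension. In every dimension $d\ge2$, the worst-case density that must remain at range $\ell\le L/16$ is of order $\ell^{-2}$. The lower bound is attained by an explicit network, and it persists under approximation when the coupling matrix has bounded norm. We have not optimized the constants, and we leave open whether the upper bound can always be met with coefficients bounded independently of $\ell$.
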